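# Center-outward distribution functions at the boundary of a non-convex domain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathrm P$ be a probability on an open set $\mathcal X\subset\mathbb R^d$, $d\ge2$. Suppose that its density is bounded away from zero and infinity on bounded parts of $\mathcal X$ and has a limit at each boundary point. We prove that the center-outward distribution function of $\mathrm P$ is continuous on all of $\mathbb R^d$ if $\mathcal X$ is locally the region above a graph with Lipschitz constant less than one. This covers all $\mathcal C^1$ domains, with no convexity and no condition on the position of the median. A Glivenko–Cantelli theorem and a characterization of weak convergence follow, both uniform over $\mathbb R^d$. The constant one is the best that works in all dimensions: for any larger constant, continuity fails in high dimension, even for analytic densities.

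## 1 Introduction

Mass transportation provides a substitute for the distribution function in dimension $d\geq 2$. Following Chernozhukov et al. (2017) and Hallin et al. (2021), the center-outward distribution function $\mathbf F_\pm$ of a probability $\mathrm P$ is the gradient of a convex function that carries $\mathrm P$ to the spherical uniform law $\mathrm U_d$ on the unit ball. Its inverse $\mathbf Q_\pm$ is the quantile map, and its empirical version yields distribution-free ranks and signs.

A gradient of this kind need only exist almost everywhere. Near a point where it fails to exist, no continuous estimator can approximate it uniformly. The Glivenko–Cantelli problem is therefore a question about the regularity of a transport map. The question is not a standard one, because the density of $\mathrm U_d$ blows up at the origin.

Figalli (2018) treated densities supported on the whole space, and del Barrio, González-Sanz and Hallin (2020) considered convex supports. Del Barrio and González-Sanz (2023) proved continuity in the interior of a support of arbitrary shape, under the following condition.

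**Assumption A.** *$\mathrm P$ has a density $p$ that vanishes outside $\mathcal X:=\operatorname{int}(\operatorname{supp}\mathrm P)$. For each $R>0$ there are positive constants with $\lambda_R\le p\le\Lambda_R$ on $\mathcal X\cap R\,\mathbb B_d$.*

For non-convex supports their Glivenko–Cantelli theorem is confined to compact subsets of $\mathcal X$, and they left the behavior at $\partial\mathcal X$ open.

Wang and Li (2027) have since shown that the boundary causes trouble even for convex $\mathcal X$. If $d\ge4$, Assumption A allows the median $\mathbf Q_\pm(0)$ to lie on $\partial\mathcal X$ and to be the quantile of a whole radius of the ball, contrary to earlier statements. They also showed that, for convex $\mathcal X$, the median is interior if $p$ has a limit there. Without convexity the median cannot be kept away from the boundary. For the uniform law on an annulus, the median set is the entire closed hole. In general it is an unknown convex set, which may touch $\partial\mathcal X$ at many points.

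We solve the boundary problem under one further condition.

**Assumption B.** *Near each $x_0\in\partial\mathcal X$, in suitable orthonormal coordinates, $\mathcal X$ is the region above the graph of a function with Lipschitz constant less than one. Moreover, $p(x)$ has a limit as $x\to x_0$ within $\mathcal X$.*

Both assumptions hold when $\mathcal X$ is of class $\mathcal C^1$ and $p$ extends to a continuous positive function on $\overline{\mathcal X}$. The set $\mathcal X$ may be unbounded or disconnected. Our results are the following.

1. Under Assumptions A and B, $\mathbf F_\pm$ is continuous on $\mathbb R^d$ (Theorem 2.1).
2. Under the same assumptions, the empirical center-outward distribution function converges to $\mathbf F_\pm$ uniformly on $\mathbb R^d$, almost surely. Also, we have $\mathrm P_n\to\mathrm P$ weakly if and only if the center-outward distribution functions converge uniformly (Corollaries 3.2 and 3.3).
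3. For each $d\ge4$, continuity fails for an analytic density on some bounded Lipschitz domain. The local Lipschitz constants can be kept below any given $L>1$ if $d$ is large (Proposition 2.2).

By the result of Wang and Li, the last phenomenon does not occur on convex supports.

Section 2 states the main theorem, compares it with earlier work and gives the counterexamples. Section 3 derives the probabilistic consequences. The proof of the theorem occupies Section 4.

### 1.1 Formal definition of the center-outward distribution function

Let $\mathbb B_d$ be the open unit ball and $a_d$ the area of its boundary. The law $\mathrm U_d$ has density $a_d^{-1}|u|^{1-d}$ on $\mathbb B_d$. Under it the radius is uniform on $(0,1)$ and independent of the direction $\Theta$, which is uniform on the sphere.

By McCann (1995), each probability $\mathrm P$ determines a unique convex $\psi:\mathbb B_d\to\mathbb R$ such that $\psi(0)=0$ and $\nabla\psi$ pushes $\mathrm U_d$ forward to $\mathrm P$. We extend $\psi$ to the sphere by lower limits, and by $+\infty$ outside $\overline{\mathbb B}_d$. Its conjugate
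$$\varphi(x)=\sup_u\{\langle x,u\rangle-\psi(u)\}$$
is nonnegative and $1$-Lipschitz on $\mathbb R^d$. Set $\mathbf Q_\pm=\nabla\psi$ and $\mathbf F_\pm=\nabla\varphi$. If $\mathrm P$ has a density, then $\mathbf F_\pm$ pushes $\mathrm P$ forward to $\mathrm U_d$. The median set is $\partial\psi(0)=\{\varphi=0\}$.

### 1.2 Notation

Throughout, $d\ge2$. We write $x=(x_1,x')\in\mathbb R\times\mathbb R^{d-1}$, and $e_1,\dots,e_d$ for the canonical basis. Lebesgue measure is $\ell_d$, and $\pi_V$ is the orthogonal projection onto a subspace $V$. A *$k$-disc* is a closed ball in a $k$-dimensional affine subspace. A *slab* is the closed region between two parallel hyperplanes.

## 2 Continuity of center-outward distribution functions

**Theorem 2.1.** *If $\mathrm P$ satisfies Assumptions A and B, then $\varphi\in\mathcal C^1(\mathbb R^d)$. That is, $\mathbf F_\pm$ is single-valued and continuous on $\mathbb R^d$.*

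The boundary theory of Caffarelli (1992) requires two convex domains. Known results for non-convex sources concern special geometries: convex sets with convex holes (Andriyanova and Chen, 2016), perturbations of convex sets (Chen, Liu and Wang, 2019), and certain planar domains (Mooney and Rakshit, 2023; Hu and Li, 2026). They do not allow the singular target $\mathrm U_d$. Nor does the theory for doubling measures (Figalli and Jhaveri, 2023), since $\mathrm U_d$ is not doubling on convex sets for $d>2$ (del Barrio and González-Sanz, 2023, Proposition 2.2).

The closest result is that of Wang and Li (2027) for convex supports. It rests on a blow-up at the median and a classification of the limits. We use no blow-up at the median. Instead we compare $\psi$ with affine images of itself, chosen so that their gradients differ from gradients of $\psi$ by a small displacement into $\mathcal X$. Near $u=0$ the affine map must almost preserve $\mathrm U_d$, and we take it close to an orthogonal reflection. This is where the Lipschitz constant one enters. The next result shows that such a restriction is necessary.

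**Proposition 2.2.** *For each $d\ge4$ there are a bounded connected Lipschitz domain $\mathcal X\subset\{|x'|>1\}$ and a probability with density proportional to $|x'|^{2-d}$ on $\mathcal X$ such that*
$$\sup_{x\in\mathcal X}|\hat{\mathbf F}(x)-\mathbf F_\pm(x)|\ge\tfrac12\quad\text{for every continuous }\hat{\mathbf F}:\mathbb R^d\to\mathbb R^d.$$
*Given $L>1$, for all large $d$ the domain can be chosen to be locally the region above an $L$-Lipschitz graph.*

*Proof.* Fix $A>0$ and define $\varepsilon$ by $\varepsilon\int_0^\pi\sin^{d-4}\beta\,d\beta=A$. Consider on $[0,\pi]$ the equation
$$h(\alpha)=\sin\alpha+\int_0^\alpha\sin(\alpha-\beta)R(\beta)\,d\beta,\qquad R(\beta):=\frac{\varepsilon\sin^{d-2}\beta}{h(\beta)^2}.$$
If $h\ge\sin$, then $R\le\varepsilon\sin^{d-4}$. So the right-hand side maps $\{h\in\mathcal C[0,\pi]:\sin\le h\le1+A\}$ continuously into itself, and its values are $(1+A)$-Lipschitz. Schauder's theorem gives a solution. Put
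$$\xi(\alpha)=\int_0^\alpha R\sin\beta\,d\beta,\qquad \rho(\alpha)=1+\int_0^\alpha R\cos\beta\,d\beta .$$
Then
$$h=\rho\sin\alpha-\xi\cos\alpha,\qquad h'=\rho\cos\alpha+\xi\sin\alpha,\qquad h''+h=R.$$
Suppose that $\rho>0$ on $[0,\pi]$, as is the case for $A=1/2$.

Write $u_1=-|u|\cos\alpha$ and $s=|u'|=|u|\sin\alpha$. The function $H(u_1,s)=|u|h(\alpha)$ is nonnegative and convex on the half-plane $s\geq0$. Its gradient is $(\xi,\rho)$, so it increases with $s$. Hence
$$\psi(u)=|u'|+\tfrac23H(u_1,|u'|)^{3/2}$$
is convex. For $u'\ne0$,
$$x=\nabla\psi(u)=\big(H^{1/2}\xi,\ (1+H^{1/2}\rho)\,u'/s\big).$$
The planar Hessian determinant of $\frac23H^{3/2}$ is $Rh^2/(2|u|)$. Therefore
$$\det D^2\psi(u)=\frac{Rh^2}{2|u|}\Big(\frac{|x'|}{s}\Big)^{d-2}=\frac\varepsilon2\,|x'|^{d-2}|u|^{1-d}.$$
Thus $\nabla\psi$ is a diffeomorphism of $\mathbb B_d\cap\{u'\ne0\}$ onto a domain $\mathcal X$. It is the quantile map of a density proportional to $|x'|^{2-d}$ there.

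In the coordinates $(x_1,|x'|-1)$, the cross-section of $\mathcal X$ is
$$\{t\,\Gamma(\alpha):0<t<1,\ 0<\alpha<\pi\},\qquad \Gamma=h^{1/2}(\xi,\rho).$$
The direction of $\Gamma$ turns monotonically, since $(\xi/\rho)'=Rh/\rho^2>0$. The curve leaves the origin with limiting unit tangent $(0,1)$. At $\alpha=\pi$ we have $h>0$, $R=0$ and $h'<0$, so $\Gamma'(\pi)$ is a negative multiple of $\Gamma(\pi)$. The curve therefore continues in a $\mathcal C^1$ manner into the segment from $\Gamma(\pi)$ to the origin. It follows that $\partial\mathcal X$ is $\mathcal C^1$ except along the edge $\{x_1=0,\ |x'|=1\}$, whose interior angle is $\omega=\arctan(\xi(\pi)/\rho(\pi))$. Any number larger than $\cot(\omega/2)$ is a local Lipschitz constant.

For $0\le t<1$ we have $\nabla\psi(-te_1+se_2)\to e_2$ as $s\downarrow0$. So both $0$ and $-e_1$ are cluster values of $\mathbf F_\pm|_{\mathcal X}$ at $e_2$. This gives the lower bound $1/2$.

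Finally, fix any $A$ and let $d\to\infty$. The measures $\varepsilon\sin^{d-4}\beta\,d\beta$ tend to $A\delta_{\pi/2}$. Hence $\rho\to1$ uniformly, and $h(\pi/2)=\rho(\pi/2)\to1$. As the functions $h$ are uniformly Lipschitz, also $R\,d\beta\to A\delta_{\pi/2}$. So $\rho>0$ for large $d$, and $\omega\to\arctan A$. It remains to choose $A$ with $\cot(\frac12\arctan A)<L$. ∎

The condition on the density cannot be dropped either. Here is an explicit instance of the phenomenon found by Wang and Li. For $d\ge4$ put $m=2d-2$, $k=d-3$ and $f(x)=|x|^mx_1^{-k}$ on $\{x_1>0\}$. This function is convex and, with $t=x_1/|x|$,
$$|\nabla f|^2=\frac{4m|x|^{2m-2}}{x_1^{2k}}+\frac{k^2|x|^{2m}}{x_1^{2k+2}},\qquad
\frac{\det D^2f}{|\nabla f|^{d-1}}=\frac{d\,m^{d-1}(4t^2+k)}{(4mt^2+k^2)^{(d-1)/2}} .$$
Maximizing $\langle u,\cdot\rangle-f$ shows that $\nabla f$ takes every value $u$ outside the closed ray through $-e_1$. The set $\mathcal X=\{x_1>0,\ |\nabla f|<1\}$ is bounded and convex. Its boundary is smooth away from $0$, and its tangent cone at $0$ is a half-space, so it is $\mathcal C^1$. By the second formula, $\nabla f$ is the center-outward distribution function of a density on $\mathcal X$ satisfying Assumption A. It has no limit at $0$, since it tends to $0$ along the axis and has norm one on $\partial\mathcal X\setminus\{0\}$.

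We do not determine the optimal Lipschitz constant in a fixed dimension, nor what happens at the value one.

## 3 Consequences

### 3.1 Glivenko–Cantelli theorem

It is known that continuity leads to uniform convergence (Hallin et al., 2021; Segers, 2022; del Barrio and González-Sanz, 2023). We include the argument in the form that we need. For a finite convex function $\phi$, write
$$\|\partial\phi-\mathbf F_\pm\|_\infty=\sup\{|y-\mathbf F_\pm(x)|:x\in\mathbb R^d,\ y\in\partial\phi(x)\}.$$

**Lemma 3.1.** *Let $\mathrm P$ satisfy Assumptions A and B, and let $\mathrm P_n\to\mathrm P$ and $\mathrm U^n\to\mathrm U_d$ weakly. Let $\varphi_n$ be convex and $1$-Lipschitz, and suppose that the graph of $\partial\varphi_n$ carries a coupling of $\mathrm P_n$ and $\mathrm U^n$. Then $\|\partial\varphi_n-\mathbf F_\pm\|_\infty\to0$.*

*Proof.* Normalize $\varphi_n(0)=\varphi(0)$. Along subsequences, $\varphi_n$ converges locally uniformly to some $\phi$, and the couplings converge to a coupling of $\mathrm P$ and $\mathrm U_d$ carried by $\partial\phi$. Then $\nabla\phi^*$ pushes $\mathrm U_d$ forward to $\mathrm P$, and $\phi^*=+\infty$ outside $\overline{\mathbb B}_d$. The uniqueness of $\psi$ gives $\phi=\varphi$.

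Take any $x_n$ and any $y_n\in\partial\varphi_n(x_n)$, and pass to a subsequence with $y_n\to y$. If $x_n\to x$, then $y\in\partial\varphi(x)$, so $y=\lim\mathbf F_\pm(x_n)$ by Theorem 2.1.

Otherwise we may assume that $|x_n|\to\infty$ and $x_n/|x_n|\to v$. Monotonicity gives $\langle y-\mathbf F_\pm(x),v\rangle\ge0$ for every $x$. Since the range of $\mathbf F_\pm$ contains $\mathbb B_d$ and $|y|\le1$, this forces $y=v$. The same argument gives $\mathbf F_\pm(x_n)\to v$. ∎

Now let $\mathrm P_n$ be the empirical measure of an i.i.d. sample from $\mathrm P$, and let $\mathrm U^n$ be discrete probabilities converging weakly to $\mathrm U_d$. An empirical center-outward distribution function is any $\hat{\mathbf F}_{n,\pm}=\partial\varphi_n$ with $\varphi_n$ as in the lemma. This includes the smooth interpolations of Hallin et al. (2021). Since $\mathrm P_n\to\mathrm P$ weakly almost surely, we obtain the following.

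**Corollary 3.2.** *Under Assumptions A and B, $\|\hat{\mathbf F}_{n,\pm}-\mathbf F_\pm\|_\infty\to0$ almost surely.*

### 3.2 Characterization of weak convergence

**Corollary 3.3.** *Let $\mathrm P$ satisfy Assumptions A and B. Let $\mathrm P_n$ be arbitrary probabilities, with potentials $\psi_n,\varphi_n$ as in Section 1.1. Then $\mathrm P_n\to\mathrm P$ weakly if and only if $\|\partial\varphi_n-\mathbf F_\pm\|_\infty\to0$.*

*Proof.* One implication is Lemma 3.1. Conversely, uniform convergence of the subdifferentials gives $\varphi_n-\varphi_n(0)\to\varphi-\varphi(0)$ locally uniformly. For almost every $u\in\mathbb B_d$, the convex function $\varphi-\langle u,\cdot\rangle$ has the unique minimizer $\nabla\psi(u)$. The minimizers $\nabla\psi_n(u)$ of $\varphi_n-\langle u,\cdot\rangle$ then converge to it. Hence $\mathrm P_n\to\mathrm P$. ∎

## 4 Proof of Theorem 2.1

We argue by contradiction. Lemmas 4.2 and 4.3 reduce any failure of differentiability to a failure at a median on $\partial\mathcal X$. Lemma 4.4 shows that $\varphi$ then vanishes to infinite order along a segment entering $\mathcal X$. Lemma 4.5 shows that this is impossible.

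We use the following standard facts; see Rockafellar (1970, Sections 23–25).

- The function $g(x,u):=\varphi(x)+\psi(u)-\langle x,u\rangle$ is nonnegative and lower semicontinuous. It vanishes exactly when $u\in\partial\varphi(x)$, or equivalently $x\in\partial\psi(u)$.
- Since $\varphi$ is differentiable almost everywhere, $\mathrm P(\partial\psi(E))=\mathrm U_d(E)$ for Borel sets $E$.
- The map $\partial\psi$ sends compact subsets of $\mathbb B_d$ to compact sets. For $u\in\mathbb B_d$, the extreme points of $\partial\psi(u)$ are limits of gradients of $\psi$, so they lie in $\overline{\mathcal X}$.

Call a unit vector $e$ *inward* at $x_0\in\overline{\mathcal X}$ if there is $r\in(0,1)$ such that
$$x+te\in\mathcal X\quad\text{whenever } x\in\mathcal X,\ |x-x_0|<r,\ 0<t<r. \tag{4.1}$$
At a point of $\mathcal X$ every direction is inward. At $x_0\in\partial\mathcal X$, Assumption B provides an open circular cone of inward directions with half-angle $\vartheta\in(\pi/4,\pi/2)$. A truncation of this cone, with vertex $x_0$, lies in $\mathcal X$.

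Our first lemma is Alexandrov's comparison argument, applied to $\psi$ and an affine image of $\psi$.

**Lemma 4.1.** *Let $\Pi$ be a slab, and let $T$ be an invertible affine map, with linear part $T_0$, such that $T(\Pi\cap\overline{\mathbb B}_d)\subset\mathbb B_d$. For $a>0$ and an affine function $l$, put*
$$\chi=a\,\psi\circ T+l,\qquad Ax=aT_0^{\top}x+\nabla l,\qquad W=\{u\in\Pi\cap\overline{\mathbb B}_d:\psi(u)\le\chi(u)\}.$$
*Suppose that, for some $\kappa,\rho>0$,*

1. *$W\subset\operatorname{int}\Pi$, and $\psi<\chi$ somewhere in $W$;*
2. *$p(x)\le\kappa\,p(Ax)$ for $x\in\partial\psi(TW)$;*
3. *$|Tu|\le\rho|u|$ for $u\in W$.*

*Then $a^d(\det T_0)^2\le\kappa\rho^{d-1}$.*

*Proof.* The set $W$ is compact. If $\psi<\chi$ at $u\in W$, the same holds near $(1-\varepsilon)u$ for small $\varepsilon>0$. Thus $\mathrm U_d(W)>0$.

Let $u\in W$ and $x\in\partial\psi(Tu)$. The affine function $b(v)=\chi(u)+\langle Ax,v-u\rangle$ lies below $\chi$. The minimum of $\psi-b$ over $\Pi\cap\overline{\mathbb B}_d$ is nonpositive, so it is attained at some $v\in W$. As $v\in\operatorname{int}\Pi$, this is a local minimum of the convex function $\psi-b$ on $\mathbb R^d$, and hence a global one. Thus $Ax\in\partial\psi(v)$.

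We have shown that $A(\partial\psi(TW))\subset\partial\psi(W)$. Two changes of variables now give
$$\mathrm U_d(W)\ge\mathrm P\big(A(\partial\psi(TW))\big)\ge\frac{a^d|\det T_0|}{\kappa}\,\mathrm U_d(TW)\ge\frac{a^d(\det T_0)^2}{\kappa\rho^{d-1}}\,\mathrm U_d(W).\qquad∎$$

From now on, suppose that $\varphi$ is not differentiable everywhere. Choose $\Sigma=\partial\varphi(x_*)$ of the largest possible dimension. It is a compact convex subset of $\overline{\mathbb B}_d$ with more than one point. Its relative interior $\operatorname{ri}\Sigma$ therefore lies in $\mathbb B_d$.

**Lemma 4.2.** *The set $G=\{x:\partial\varphi(x)=\Sigma\}$ equals $\partial\psi(z)$ for every $z\in\operatorname{ri}\Sigma$.*

*Proof.* Clearly $G\subset\partial\psi(z)$. Let $x\in\partial\psi(z)$. On $\Sigma$, the function $g(x,\cdot)$ is affine and nonnegative, and it vanishes at $z$. Hence $\Sigma\subset\partial\varphi(x)$. By maximality, the two sets have the same affine hull. The functions $g(x,\cdot)$ and $g(x_*,\cdot)$ differ by an affine function that vanishes on $\Sigma$, and so on this hull. Their zero sets are therefore equal. ∎

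In particular $G$ is compact and convex. Choose an exposed point of $G$; it belongs to $\overline{\mathcal X}$. Translate $\mathrm P$ so that this point is $0$. Then $\Sigma$ is the set of minimizers of $\psi$, and $G$ is orthogonal to $\Sigma-\Sigma$. So there is a vector $\zeta$ orthogonal to $\Sigma-\Sigma$, with $|\zeta|\le1$, such that $\langle\zeta,x\rangle<0$ on $G\setminus\{0\}$. By compactness,
$$G\cap\{x:\langle\zeta,x\rangle\ge-\sigma\}\ \text{ shrinks to }\{0\}\text{ as }\sigma\downarrow0. \tag{4.2}$$
Other points of $G$ may touch $\partial\mathcal X$ where it has a different orientation. The vector $\zeta$ will keep our comparisons away from them.

The next lemma tilts $\psi$ at an exposed point of $\Sigma$, as in Caffarelli (1990).

**Lemma 4.3.** *Suppose that $e$ is inward at $0$ and that $\langle e,\cdot\rangle$ has a unique maximizer $\bar u$ on $\Sigma$. Then $\bar u=0$.*

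*Proof.* Suppose that $\bar u\ne0$, and let $r$ be as in (4.1). Fix $z\in\operatorname{ri}\Sigma$ and put $v=(\bar u-z)/\langle e,\bar u-z\rangle$. Then $\langle e,v\rangle=1$, and $z\pm\tau v\in\Sigma$ for some $\tau>0$. The inequalities $g(x,z\pm\tau v)\ge0$ give
$$\tau|\langle x,v\rangle|\le g(x,z)\qquad(x\in\mathbb R^d). \tag{4.3}$$
Let $\mu>0$ be arbitrary. We choose first $\sigma>0$ small, with $16\mu\sigma\le\tau$, and then $t>0$ small. Write $s=\langle e,u-\bar u\rangle$, and in Lemma 4.1 take
$$\Pi=\{|s|\le2\sigma\},\qquad Tu=\tfrac12(u+z+\mu sv+t\zeta),\qquad\chi(u)=2\psi(Tu)-\psi(z)+t(s+\sigma).$$
For small $\sigma$ and $t$ we have $|Tu|\le(3+|z|)/4<1$ on $\Pi\cap\overline{\mathbb B}_d$. The subgradients $x\in\partial\psi(Tu)$ therefore stay bounded. Each of them satisfies
$$\chi(u)-\psi(u)=-g(x,u)-g(x,z)+\mu s\langle x,v\rangle+t(s+\sigma+\langle\zeta,x\rangle).$$
By (4.3), if $u\in W$ and $x\in\partial\psi(Tu)$, then
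$$0\le g(x,u)+\tfrac12g(x,z)\le t(s+\sigma+\langle\zeta,x\rangle). \tag{4.4}$$

Consider a limit of such pairs $(x,u)$ as $t\downarrow0$. It satisfies $g(x,z)=g(x,u)=0$, so $x\in G$ and $u\in\Sigma$ by Lemma 4.2. Thus $s\le0$ and $\langle\zeta,x\rangle\le0$, while $s+\langle\zeta,x\rangle\ge-\sigma$. Now use (4.2) and the uniqueness of $\bar u$. For small $\sigma$, and then small $t$, all the pairs in (4.4) satisfy
$$|s|<2\sigma,\qquad|u|\ge|\bar u|/2,\qquad|x|<r,\qquad\langle\zeta,x\rangle\le\sigma .$$
Then (4.3) and (4.4) give $\mu|\langle x,v\rangle|\le8\mu\sigma t/\tau\le t/2$. Consequently
$$Ax=x+(t+\mu\langle x,v\rangle)\,e$$
belongs to $\mathcal X\cap2\mathbb B_d$ whenever $x\in\mathcal X\cap\partial\psi(TW)$. Also $\chi(\bar u)\ge\psi(\bar u)+t\sigma$, because $z$ and $\bar u$ minimize $\psi$.

Since $\det T_0=2^{-d}(1+\mu)$, Lemma 4.1 yields
$$2^{-d}(1+\mu)^2\le\frac{\Lambda_2}{\lambda_2}\Big(\frac2{|\bar u|}\Big)^{d-1}.$$
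This is false for large $\mu$. ∎

Almost every direction has a unique maximizer on $\Sigma$, because the support function of $\Sigma$ is differentiable almost everywhere. If $0$ belonged to $\mathcal X$, Lemma 4.3 would therefore give $\Sigma=\{0\}$. So $0\in\partial\mathcal X$.

Lemma 4.3 also shows that $0\in\Sigma$, and that $\langle e,u\rangle\le0$ for all $u\in\Sigma$ and all $e$ in the inward circular cone. If $u\in\Sigma\setminus\{0\}$, the angle between $-u$ and the axis of that cone is thus at most $\pi/2-\vartheta$. Since $\pi/2-\vartheta<\vartheta$, **the direction of $-u$ itself belongs to the cone.** This is the only use of the bound on the Lipschitz constant.

Choose a nonzero $z\in\operatorname{ri}\Sigma$ and rotate so that $z=-\tau e_1$, with $0<\tau<1$. Then $e_1$ is inward at $0$, $\zeta\perp e_1$, and
$$\psi\ge0,\qquad\varphi(0)=0,\qquad\varphi(x)\ge-\tau x_1,\qquad\Sigma\subset\{u_1\le0\},\qquad G=\{\varphi=0,\ x_1=0\}. \tag{4.5}$$
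Moreover, there are $c_0,t_0\in(0,1)$ such that
$$te_1+c_0t\,\mathbb B_d\subset\mathcal X\qquad(0<t\le t_0). \tag{4.6}$$

The next lemma is the main step. It is a boundary point lemma in the spirit of Alexandrov's moving planes. An exact reflection would leave no room for the variation of $p$, so we stretch the reflection slightly. We select the stretched map by doubling the variable $u_1$, a device borrowed from the theory of viscosity solutions (Crandall, Ishii and Lions, 1992).

**Lemma 4.4.** *For every $\gamma\in(0,1)$ there is $C_\gamma$ such that $\varphi(te_1)\le C_\gamma t^{1+1/\gamma}$ for $t\ge0$.*

*Proof.* *(a) Parameters.* Put $a=1+1/M$ and $\mu=a^d$, where $M\ge4$ is so large that
$$2M\Big(\frac1{2M}+\mu-1\Big)^2<\gamma. \tag{4.7}$$
This is possible because $\mu-1=O(1/M)$. Choose $r$ so that (4.1) holds for $e_1$ at $0$, and so that
$$p(x)\le a\,p(y)\qquad\text{for }x,y\in\mathcal X\cap2r\mathbb B_d .$$
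Here we use the existence of a limit of $p$ at $0$. By (4.2), choose $\sigma\in(0,1)$ so that the function
$$w(x):=\sigma+\langle\zeta,x\rangle$$
satisfies $G\cap\{w\ge0\}\subset r\mathbb B_d$. Let $s_*=\tau/(12M)$. A last parameter $\theta\in(0,1/(4M))$ will be taken small.

Write $s=u_1$. Call $(u,\eta,c)$ *admissible* if $|u|\le1$, $0\le s\le s_*$, $0\le\eta\le2s$ and $0\le c\le\theta s$. For such a triple put
$$\tilde u=\frac{u-(s+\eta)e_1+c\,\zeta}{a},\qquad J(u,\eta,c)=a\,\psi(\tilde u)+\sigma c-\psi(u).$$
We have $a|\tilde u|\le1+3s_*<a$. So there is $R$, independent of $\theta$, with $|x|\le R$ for all $x\in\partial\psi(\tilde u)$. For any such $x$,
$$J(u,\eta,c)=c\,w(x)-g(x,u)-\varphi(x)/M-(s+\eta)x_1.$$
If $(u,\hat\eta,\hat c)$ is also admissible, the subgradient inequality gives
$$J(u,\hat\eta,\hat c)\ge J(u,\eta,c)-(\hat\eta-\eta)x_1+(\hat c-c)\,w(x). \tag{4.8}$$

*(b) Localization.* Since $s+\eta\le\tau/(4M)$, (4.5) gives $2(s+\eta)\max(-x_1,0)\le\varphi(x)/(2M)$. Hence, whenever $J(u,\eta,c)>0$ and $x\in\partial\psi(\tilde u)$,
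$$g(x,u)+\frac{\varphi(x)}{2M}+(s+\eta)|x_1|<c\,w(x). \tag{4.9}$$
In particular $c$, $s$ and $w(x)$ are positive. Also $g(x,u)$, $\varphi(x)$ and $|x_1|$ are $O(\theta)$. By (4.5), any limit of such pairs as $\theta\downarrow0$ has $x\in G\cap\{w\ge0\}$ and $u\in\Sigma$, and therefore $s=0$. We can thus fix $\theta$ so small that $3\theta(1+R)<r$ and
$$J(u,\eta,c)>0\quad\Longrightarrow\quad 0<s<s_*\ \text{ and }\ \partial\psi(\tilde u)\subset r\mathbb B_d. \tag{4.10}$$

*(c) A maximum point.* Let $k(q)=1-M(q-1)^2$. On the sector $0\le s\le s_*$, $|\eta-s|\le s/\sqrt M$, define
$$c(s,\eta)=\theta s^{1+\gamma}k(\eta/s),\qquad c(0,0)=0 .$$
We claim that
$$J\big(u,\eta,c(s,\eta)\big)\le0 \tag{4.11}$$
whenever $|u|\le1$ and $(s,\eta)$ is in the sector.

Suppose not. By upper semicontinuity, the left-hand side attains a maximum $m>0$, at a point with $(s,\eta)=(s_0,\eta_0)$. By (4.9) and (4.10), $(s_0,\eta_0)$ is interior to the sector. Put $q=\eta_0/s_0$.

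Take any maximizer with these values of $s$ and $\eta$, and any $x\in\partial\psi(\tilde u)$. Varying $\eta$ in (4.8) gives
$$x_1=w(x)\,\partial_\eta c(s_0,\eta_0)=\theta s_0^\gamma k'(q)\,w(x). \tag{4.12}$$
Substituting this in (4.9), we find
$$(1+q)|k'(q)|<k(q)\le1,\qquad\text{and so}\qquad|q-1|<\frac1{2M}. \tag{4.13}$$

*(d) An affine comparison function.* Let $\eta(s)=\eta_0+\mu(s-s_0)$ and
$$c_*(s)=c(s,\eta(s))=\theta\big[s^{1+\gamma}-Ms^{\gamma-1}(\eta(s)-s)^2\big].$$
Differentiating twice, and using (4.7) and (4.13), we get
$$\begin{aligned}\frac{c_*''(s_0)}{\theta s_0^{\gamma-1}}&=\gamma(1+\gamma)-M\big[(\gamma-1)(\gamma-2)(q-1)^2+4(\gamma-1)(q-1)(\mu-1)+2(\mu-1)^2\big]\\&\ge\gamma-2M\big(|q-1|+\mu-1\big)^2>0 .\end{aligned}$$
Let $\bar c$ be the affine function tangent to $c_*$ at $s_0$. Choose a slab $\Pi=\{|s-s_0|\le\varepsilon\}$ so thin that, on it, $(s,\eta(s))$ stays in the sector and
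$$\eta(s)\le\Big(1+\frac3{4M}\Big)s,\qquad 0<\bar c(s)<c_*(s)\ \text{ for }s\ne s_0 .$$
For $0\le\delta<m$, set
$$Tu=\frac{u-(s+\eta(s))e_1+\bar c(s)\zeta}{a},\qquad\chi_\delta(u)=a\,\psi(Tu)+\sigma\bar c(s)-m+\delta .$$
The corresponding set in Lemma 4.1 is
$$W_\delta=\{u\in\Pi\cap\overline{\mathbb B}_d:J(u,\eta(s),\bar c(s))\ge m-\delta\}.$$
As $\delta\downarrow0$, these compact sets decrease to $W_0$, which is not empty. The map $A$ of that lemma is
$$Ax=x+y(x)\,e_1,\qquad y(x)=\bar c\,'w(x)-(1+\mu)x_1 .$$

Let $u\in W_0$ and $x\in\partial\psi(Tu)$. Then $w(x)>0$ by (4.9), and (4.8) gives
$$m\ge J\big(u,\eta(s),c_*(s)\big)\ge m+\big(c_*(s)-\bar c(s)\big)w(x).$$
Thus $s=s_0$, and $(u,\eta_0)$ is one of the maximizers considered in (c). Since $\bar c\,'=(\partial_sc+\mu\,\partial_\eta c)(s_0,\eta_0)$, (4.12) yields
$$y(x)=w(x)\,(\partial_sc-\partial_\eta c)(s_0,\eta_0)=\theta s_0^\gamma w(x)\big[(1+\gamma)k(q)-(1+q)k'(q)\big].$$
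By (4.13), $0<y(x)\le3\theta(1+R)<r$.

By compactness, for small $\delta>0$ we have $W_\delta\subset\operatorname{int}\Pi$ and $0<y<r$ on $\partial\psi(TW_\delta)$. Also $\psi<\chi_\delta$ on $W_0$. In view of (4.10) and the choice of $r$, the first two conditions of Lemma 4.1 hold with $\kappa=a$. The third holds with $\rho=1$, because
$$a|Tu|\le\Big(1+\frac3{4M}\Big)|u|+\theta s\le a|u| .$$
Finally $|\det T_0|=\mu a^{-d}=1$, since $\zeta\perp e_1$. Lemma 4.1 gives $a^d\le a$, which is false. This proves (4.11).

*(e) Conclusion.* Take $\eta=s$ in (4.11). Since $\psi\ge0$, we obtain $\psi(u)\ge\sigma\theta u_1^{1+\gamma}$ for $0\le u_1\le s_*$. Convexity and $\psi(0)=0$ then give
$$\psi(u)\ge\sigma\theta s_*^\gamma\max(u_1,0)^{1+\gamma}\qquad\text{for all }u.$$
Taking conjugates proves the lemma. ∎

The last lemma uses only Assumption A, (4.5) and (4.6). Two of its ideas appear in Wang and Li (2027, Sections 2 and 3): bounding the gradient on a contracted sublevel set, and counting the long axes of that set. Here the sublevel sets may lie mostly outside $\mathcal X$.

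**Lemma 4.5.** *It is impossible that $\varphi(te_1)=O(t^n)$ as $t\downarrow0$ for every $n$.*

*Proof.* Suppose that this holds. For $0<\delta\le1$ let $K_\delta=\{\varphi\le\delta\}$. These convex sets are compact, because $\psi$ is bounded near $0$. We write $\delta^{o(1)}$ for any positive quantity whose logarithm is $o(\log(1/\delta))$. Our hypothesis says that
$$t(\delta):=\max\{t\le t_0:te_1\in K_\delta\}=\delta^{o(1)}.$$

*(a) Volume estimates.* If $|u|\le1/2$ and $x\in\partial\psi(u)$, then $\varphi(x)\le\langle x,u\rangle\le C|u|$. Thus $\mathrm P(K_\delta)\ge c\delta$, and hence
$$\ell_d(K_\delta)\ge c\,\delta. \tag{4.14}$$

Let $\Delta\subset K_h$ be a $k$-disc with center $z$ and radius $r$, parallel to a subspace $V$. Let $N\ge\operatorname{diam}K_h$. For $x\in K_h$, the point $z+\frac r{r+N}\pi_{V^\perp}(x-z)$ lies in the convex hull of $x$ and $\Delta$. Therefore, if $k<d$,
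$$K_h\text{ contains a }(k+1)\text{-disc of radius }\frac r{6N}\max_{x\in K_h}\operatorname{dist}(x,z+V). \tag{4.15}$$

Assume in addition that $z+r\mathbb B_d\subset\mathcal X$, and put
$$Z_h=z+\frac r{2N}(K_h-z)\subset\mathcal X\cap K_h .$$
For $x\in Z_h$ we have $x+\frac12(\Delta-z)\subset K_h$. Since $0\le\varphi\le h$ on $K_h$, it follows that $|\pi_V\nabla\varphi|\le2h/r$ almost everywhere on $Z_h$. The lower bound on $p$ gives
$$\Big(\frac r{2N}\Big)^d\ell_d(K_h)=\ell_d(Z_h)\le C\,\mathrm U_d\{|\pi_Vu|\le2h/r\}. \tag{4.16}$$
Direct integration gives, for $0<s\le1/2$ and $S>0$,
$$\begin{aligned}
\mathrm U_d\{|\pi_Vu|\le s\}&\le Cs\log(1/s)&&(k\ge1),\\
\mathrm U_d\{|\pi_Vu|\le s,\ |\pi_{V^\perp}u|\ge S\}&\le Cs^kS^{1-k}&&(k\ge2).
\end{aligned} \tag{4.17}$$

Let $r_j(\delta)$ be the largest radius of a $j$-disc in $K_\delta$, with $r_{d+1}=0$. We have $r_1(\delta)\ge t(\delta)/2$. From now on, let $k$ be the largest index such that $r_k(\delta)=\delta^{o(1)}$ along some sequence $\delta\to0$. By maximality there is $\beta\in(0,1)$ with
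$$r_{k+1}(\delta)\le\delta^\beta\qquad\text{for all small }\delta. \tag{4.18}$$

*(b) The case $k\ge2$.* We work along that sequence. Contract a largest $k$-disc of $K_\delta$ towards $t(\delta)e_1$. By (4.6) we obtain a $k$-disc $\Delta\subset K_\delta$ with $r=\delta^{o(1)}$ and $z+r\mathbb B_d\subset\mathcal X$. Take $N=\operatorname{diam}K_1$ and $h=\delta^{1-\beta/3}$. By (4.14), (4.16) and (4.17),
$$\ell_d(Z_h)\ge h\,\delta^{o(1)},\qquad\ell_d(K_{2\delta})\le\delta^{1+o(1)}=h\,\delta^{\beta/3+o(1)}. \tag{4.19}$$
By (4.15) and (4.18), $K_h$ lies within distance $b=\delta^{2\beta/3+o(1)}$ of $z+V$. This is trivially true if $k=d$.

The projection of any $x\in Z_h$ onto $z+V$ lies in $\Delta$. So, by convexity,
$$\varphi(x)\le\delta+b\,|\pi_{V^\perp}\nabla\varphi(x)|\qquad\text{for almost every }x\in Z_h .$$
On $Z_h\setminus K_{2\delta}$ we thus have $|\pi_V\nabla\varphi|\le2h/r$ and $|\pi_{V^\perp}\nabla\varphi|\ge\delta/b$. By (4.17),
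$$\ell_d(Z_h\setminus K_{2\delta})\le Cr^{-k}h\,(hb/\delta)^{k-1}\le h\,\delta^{\beta/3+o(1)} .$$
This is incompatible with (4.19).

*(c) The case $k=1$.* Apply (4.15) to the segment $[0,t(\delta)e_1]$, and use (4.5) and (4.18). For all small $\delta$ we get
$$K_\delta\subset\{-\delta/\tau\le x_1\le H,\ |x'|\le\delta^{\beta/2}\},\qquad H=H(\delta):=\max_{K_\delta}x_1=\delta^{o(1)} .$$
In particular $\operatorname{diam}K_\delta\le2H$. Let $\bar y\in K_\delta$ have $\bar y_1=H$, and put $c_1=\min\{1/2,\,t_0/H(1)\}$. The segment $[0,\bar y]$ contains a $1$-disc with center $z=c_1\bar y$ and radius $r=c_0c_1H/2$. By (4.6), $z+r\mathbb B_d\subset\mathcal X$ for small $\delta$. So (4.16) with $N=2H$, together with (4.17), gives
$$\mathrm P(K_\delta)\le C\,\frac\delta H\log\frac1\delta . \tag{4.20}$$

Fix $\varepsilon\in(0,1)$. There are arbitrarily small $\delta$ with $H(\delta/2)\ge(1-\varepsilon)H(\delta)$, since otherwise $H$ would decay like a power of $\delta$. For such $\delta$, small enough, every $x\in K_\delta$ has a companion $y\in K_{\delta/2}$ with
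$$|x_1-y_1|\le\varepsilon H,\qquad|x'-y'|\le2\delta^{\beta/2}.$$
We claim that
$$\varepsilon H|u_1|+2\delta^{\beta/2}|u|<\delta/2\quad\Longrightarrow\quad\partial\psi(u)\subset K_\delta . \tag{4.21}$$
Indeed, $\partial\psi(u)$ is the set of maximizers of the concave function $f=\langle u,\cdot\rangle-\varphi$. Suppose that one of them lies outside $K_\delta$, and join it to a maximizer of $f$ on $K_{\delta/2}$. The segment contains a point $x$ with $\varphi(x)=\delta$ and $f(x)\ge\max_{K_{\delta/2}}f$. But the companion $y$ of $x$ satisfies
$$f(y)-f(x)\ge\delta/2-|\langle u,x-y\rangle|>0.$$
This proves (4.21).

The points $u$ in (4.21) lie in $\mathbb B_d$. The radius is uniform under $\mathrm U_d$, and $\Theta_1$ has a density bounded below near $0$. Therefore
$$\mathrm P(K_\delta)\ge\mathbb E\,\frac{\delta/2}{\varepsilon H|\Theta_1|+2\delta^{\beta/2}}\ge\frac{c\,\beta}{\varepsilon}\,\frac\delta H\log\frac1\delta$$
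for the small $\delta$ under consideration, with $c>0$ depending only on $d$. For small $\varepsilon$ this contradicts (4.20). ∎

Lemmas 4.4 and 4.5 contradict each other. Hence $\varphi$ is differentiable at every point of $\mathbb R^d$. Being convex, it is of class $\mathcal C^1$ (Rockafellar, 1970, Theorem 25.5). This proves Theorem 2.1. ∎
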